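# The Memory Cost of Exact Online Multivariate Changepoint Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact likelihood-based detection of a change in a $p$-dimensional stream currently relies on the convex hull of the cumulative sums, which has of order $\log^p n$ vertices after $n$ observations. We ask whether any online algorithm can store less, and study the question for a change in Gaussian mean. For fixed $p$, none can. The maximum likelihood changepoint, the value of the likelihood ratio statistic and the alarm time each require $\Theta(\log^{p+1}n)$ bits, which is the cost of writing down the hull. The lower bound allows unlimited computing time and any fixed positive probability of success, and it applies to the memory used on pure noise. When $p$ grows, the hull ceases to be optimal. It stops discarding points at $p\approx\log n$, whereas a new pruning rule, exact with probability tending to one, remains effective until $p$ is almost $\log^2n$. For $\log n\ll p\ll\log^2n/\log\log n$ this rule finds the maximum likelihood changepoint with $n\exp\{-(4/\pi^2+o(1))\log^2n/p\}$ bits. We prove that this is optimal, including the constant $4/\pi^2$.

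## 1 Introduction

Monitoring a data stream for an abrupt change is a classical problem (Page, 1954; Lorden, 1971). When the size of the change is unknown, the standard tool is the generalized likelihood ratio, or GLR (Siegmund and Venkatraman, 1995). The GLR is a maximum over all past times, so evaluating it directly means keeping the whole stream. One remedy is to alter the statistic, using a grid of change sizes (Chen et al., 2022) or of change times (Moen, 2025). The other is to keep the statistic and to prune, that is, to discard the times that can no longer attain the maximum.

Functional pruning was developed for offline segmentation (Rigaill, 2015; Maidstone et al., 2017) and led to the FOCuS algorithm for univariate streams (Romano et al., 2023; Ward et al., 2024). Pishchagina et al. (2023) extended it to $p$ dimensions. They showed that the maximiser is a vertex of the convex hull of a random walk in $\mathbb R^{p+1}$. By a formula of Kabluchko et al. (2017), this hull has about $2\log^pn/p!$ vertices on average. Their algorithm, MdFOCuS, is practical up to about $p=5$. Beyond that, they and the current software (Romano et al., 2026) resort to an approximation.

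This leaves open whether the exponent $p$ belongs to the method or to the problem. It is known that every candidate kept by functional pruning is optimal for some continuation of the data (Runge et al., 2025, Proposition 1). It is also known that convex hulls are costly to stream on worst-case inputs (Farach-Colton et al., 2018). Neither fact settles the question. The required continuations may be extremely unlikely under the model, and an algorithm need not store candidates at all. We know of no earlier lower bound for the exact GLR on data drawn from the model.

We prove that the exponent belongs to the problem. In every fixed dimension, storing the hull is optimal among all online algorithms, up to a constant factor. We then let $p$ grow with $n$ and find two transitions. The optimal memory becomes polynomial in $n$ at $p\asymp\log n$, where the hull saturates. Substantial pruning remains possible, by a different rule, until $p$ is nearly $\log^2n$. Between the two transitions our upper and lower bounds have the same leading constant in the exponent.

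Cutting a stream in two and treating the memory as a message is standard (Alon et al., 1999), as is the study of such messages when the two inputs are independent (Kremer et al., 1999). Our geometric input is the exit exponent of a wedge (Spitzer, 1958), used as in the theory of Brownian cone points (Burdzy, 1985; Evans, 1985; Shimura, 1985). Cator (2012) used cone points to show that two correlated Brownian motions never share a local maximum. Our Lemma 5 is a quantitative statement of that kind for the GLR.

Section 2 defines the computational problem and records the cost of storing the hull. Section 3 gives the lower bounds. Section 4 introduces the new pruning rule and treats growing dimension. All proofs are in the Supplementary Material.

## 2 Maximum Likelihood Detection With Limited Memory

### 2.1 Problem set-up

We observe $x_t=\delta\mathbf 1_{t>\nu}+\varepsilon_t$ for $t=1,\dots,n$, where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,I_p)$. The changepoint $\nu\in\{0,\dots,n\}$ and the change $\delta$, with $\|\delta\|\le1$, are unknown. We write $\mathbb P_{\nu,\delta}$ for the law of the data and $\mathbb P_\infty$ for the law without a change. Throughout, $L=\log n$.

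With $S_t=x_1+\dots+x_t$, the GLR statistic is
$$\Lambda_t=\max_{0\le\tau<t}\Lambda_{\tau,t},\qquad\Lambda_{\tau,t}=\frac{\|S_t-S_\tau\|^2}{t-\tau}.$$
The maximiser $\hat\tau_t$ is the maximum likelihood changepoint. The alarm time at threshold $c$ is $T_c=\inf\{t:\Lambda_t\ge c\}$. We fix $\beta\in(0,1]$ and consider three tasks.

- **Location.** Output $\hat\tau_n$ at time $n$.
- **Value.** Output $\Lambda_n$ to within $n^{-\beta}$ at time $n$.
- **Alarm.** Stop at time $\min(T_c,n)$, for a given $c\in[\beta L,L/\beta]$.

For fixed $p$, thresholds of order $L$ are those that control false alarms over $n$ observations.

### 2.2 Online algorithms and their memory

An online algorithm has a state $\sigma_t$, which is a finite binary string. The state and the output at time $t$ are arbitrary measurable functions of $(t,\sigma_{t-1},x_t,\omega)$, where $\omega$ is a random seed independent of the data. Neither the seed nor the computation is charged for.

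The algorithm is *$\epsilon$-correct* if it performs its task with probability at least $\epsilon$ under every $\mathbb P_{\nu,\delta}$. We fix $\epsilon\in(0,1)$ and define the optimal memory as
$$M(n,p)=\inf_{\epsilon\text{-correct algorithms}}\ \sup_{\nu,\delta}\ \max_{t\le n}\ \mathbb E_{\nu,\delta}|\sigma_t|,$$
where $|\sigma_t|$ is the length of the string.

### 2.3 The cost of storing the hull

We recall the argument of Pishchagina et al. (2023). Fix a time $T$, and let $\tau=\hat\tau_T$ and $\hat\delta=(S_T-S_\tau)/(T-\tau)$. The function $t\mapsto2\langle\hat\delta,S_T-S_t\rangle-(T-t)\|\hat\delta\|^2$ is at most $\Lambda_{t,T}$ for $t<T$, vanishes at $T$, and equals $\Lambda_T$ at $\tau$. Hence
$$2\langle\hat\delta,S_t-S_\tau\rangle\ge(t-\tau)\|\hat\delta\|^2,\qquad t=0,\dots,T.\tag{1}$$
A unique maximiser is therefore a vertex of the convex hull of the points $(t,S_t)$. Keeping these vertices in finite precision gives the following bound.

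**Proposition 1.** *For each of the three tasks, all large $n$ and all $p\le L$, we have $M(n,p)\le Cp^2L^{p+1}/p!$, where $C$ is an absolute constant.*

## 3 Lower Bounds for Arbitrary Online Algorithms

### 3.1 The hull is optimal in fixed dimension

**Theorem 2.** *Fix $p\ge1$ and any of the three tasks. There is a constant $C$ such that, for all large $n$, every $\epsilon$-correct algorithm satisfies*
$$\max_{t\le n}\mathbb E_\infty|\sigma_t|\ge C^{-1}\log^{p+1}n.$$
*Consequently $M(n,p)=\Theta(\log^{p+1}n)$.*

The memory must thus be spent before any change occurs. In particular, no exact algorithm has memory $f(p)\log^{k}n$ with $k$ independent of $p$.

The theorem also limits approximate methods. The approximation of Pishchagina et al. (2023) keeps $O(\log^{\tilde p}n)$ points for some $\tilde p<p$. When it is run with $O(\log n)$-bit numbers, there are changes for which its probability of reproducing the GLR alarm time tends to zero.

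The location problem is no easier when the pre-change mean is unknown. The estimator then maximises
$$\Lambda'_\tau=\frac{\tau(n-\tau)}n\left\|\frac{S_n-S_\tau}{n-\tau}-\frac{S_\tau}\tau\right\|^2,\qquad 1\le\tau<n.$$

**Corollary 1.** *The lower bound of Theorem 2 also holds for algorithms that output the maximiser of $\Lambda'_\tau$.*

### 3.2 From memory to collisions

Cut the stream in the middle and follow the same past by two independent futures. We speak of a *collision* when both futures place the changepoint in the same short block of the past. If collisions have probability $q$, the algorithm must be ready to give about $1/q$ different answers. Each answer reveals something about a separate part of the noise, and so has its own cost in bits.

Suppose that the changes in the two futures make an angle $\phi$. By (1), a collision forces a planar projection of the past to stay in a wedge of opening $\pi-\phi$ on both sides of the block. Among $k$ blocks, this has probability at most of order $k^{-\kappa(\phi)}$, where
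$$\kappa(\phi)=\min\{1,\ \phi/(\pi-\phi)\}.$$
Directions further apart than $1/L$ therefore select different vertices. There are $L^{p-1}$ such directions and $L$ dyadic sizes of change, and each answer costs $L$ bits. This explains Theorem 2.

The argument works in every dimension. Let $\phi$ be the angle between two independent uniform unit vectors in $\mathbb R^p$, and put $Q_p(k)=\mathbb E[k^{-\kappa(\phi)}]$.

**Theorem 3.** *For the location task, all large $n$ and all $p\le n^{1/5}$,*
$$M(n,p)\ge\frac{1}{(pL)^8\,Q_p(n)}.$$
*Moreover, for every real $k>1$,*
$$Q_p(k)\le\min\left\{p!\Big(\frac{\pi}{\log k}\Big)^{p-1},\ \ e^{-p/8}+k^{-1/2},\ \ \frac2k\exp\Big(\frac{2\log^2k}p\Big)\right\}.\tag{2}$$

## 4 On Exact Estimation in High Dimension

### 4.1 Pruning by sharpness

Once $p/L$ exceeds a constant larger than one, a fraction $1-o(1)$ of the points are vertices of the hull (Kabluchko and Marynych, 2022). Very few of them, however, are sharp enough to be likely maximisers.

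To measure sharpness, take integers $1\le j_0<j_1$ and define, for a scalar or vector function $g$,
$$\Gamma(g)=\frac1v\sum_{j=j_0}^{j_1}j^{-3/2}(g_j+g_{-j}).\tag{3}$$
Here $v$ is chosen so that $\Gamma(g)$ has unit variance when $g$ is a two-sided standard Brownian motion. The score of a candidate $\tau$ is $\Gamma_\tau=\Gamma(S_{\tau+\cdot}-S_\tau)$, a weighted sum of second differences.

At an ordinary time, $\|\Gamma_\tau\|^2$ has the $\chi^2_p$ law. At $\hat\tau_n$, constraint (1) makes the walk behave like a three-dimensional Bessel process in the direction of $\hat\delta$. Each scale adds a little to the score, and over all scales $\|\Gamma_\tau\|^2$ gains about
$$\mu=4L/\pi.$$
This gain can be seen without knowing $\hat\delta$. It exceeds the standard deviation $\sqrt{2p}$ as long as $p\ll L^2$.

**Algorithm 1 (pruning by sharpness).** The input is $\eta\in(0,1/4)$. Set $j_0=\lceil L^6\rceil$ and $j_1=h=\lceil n^{1-\eta}\rceil$. The data are rounded as in Supplementary Material B.

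1. Keep the latest $2h+1$ points $(t,S_t)$ in a buffer.
2. At each time $t\ge h$, put $\tau=t-h$. Store $(\tau,S_\tau)$ permanently if $\tau<h$ or if $\|\Gamma_\tau\|^2\ge p+(1-2\eta)\mu$.
3. At time $n$, return the maximiser of $\Lambda_{\tau,n}$ over the stored and buffered points.

**Theorem 4.** *Fix $\eta$ and let $p=o(L^2/\log L)$. Uniformly in $(\nu,\delta)$, Algorithm 1 returns $\hat\tau_n$ with probability tending to one. For a constant $C$, its expected memory is at most*
$$CpL\left(n^{1-\eta}+n\exp\Big\{-\frac{(1-3\eta)^2\mu^2}{4(p+\mu)}\Big\}\right).$$

### 4.2 The optimal memory as the dimension grows

**Theorem 5.** *For the location task, the following hold as $n\to\infty$, with constants $C$ independent of $n$ and $p$.*

1. *If $p\le L$, then $L^{-C}\pi^{-p}L^p/p!\le M(n,p)\le L^{C}L^p/p!$.*
2. *If $p\asymp L$, then $n^{1/C}\le M(n,p)\le n^{1-1/C}$.*
3. *If $L\ll p\ll L^2/\log L$, then*
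$$M(n,p)=n\exp\left\{-\Big(\frac4{\pi^2}+o(1)\Big)\frac{\log^2n}p\right\}.$$
4. *If $L^2/\log L=O(p)$ and $p\le n^{1/5}$, then $n(pL)^{-C}\le M(n,p)\le CnpL$.*

Part 3 shows that Algorithm 1, with small $\eta$, achieves the best possible saving to first order in the exponent. The collision estimate alone would give the constant $8/\pi^2$. To reach $4/\pi^2$, we show that collisions come mostly from unusually sharp vertices, and we remove these from the count. Part 4 shows that beyond this range no algorithm saves more than a factor polynomial in $p\log n$ over storing the stream.

## 5 Discussion

The link between changepoints and convex hulls holds in both directions. The hull suffices to maximise the likelihood, and in fixed dimension every algorithm that does so must store as many bits as the hull, up to a constant factor. In high dimension, what matters is how sharp a vertex is, and this moves the limit of pruning from $\log n$ to nearly $\log^2n$.

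The results have limits. They concern Gaussian noise and exact computation, so they do not restrict procedures that only aim to match the detection delay of the GLR. The hard changes are small, although far above the detection boundary. For growing $p$ we treat only the location task at a fixed horizon, and Algorithm 1 has not been tuned for finite samples. Finally, we have not determined the exponent of $n$ when $p\asymp\log n$.

# Supplementary Material

## A Conventions and Three Lemmas

The letter $C$ denotes constants that may change from line to line. They may depend on $\epsilon,\beta,\eta$, and on $p$ only where $p$ is fixed. We always take $n$ large and $p\le n$.

We embed the data in continuous time as $S_s=\xi_s+(s-\nu)_+\delta$, where $\xi$ is a standard Brownian motion in $\mathbb R^p$. Put $\lambda=11\sqrt{pL}$ and
$$\Omega_0=\big\{\|\xi_t-\xi_s\|\le\lambda\sqrt{\max(1,t-s)}\ \text{ for all real }0\le s<t\le n\big\}.$$
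Then $\mathbb P(\Omega_0)\to1$. This follows from a union bound at $3\sqrt L$ standard deviations over coordinates, pairs of integers and oscillations on unit intervals.

For $z\ge0$ we use the Chernoff bounds (see Laurent and Massart, 2000)
$$\mathbb P(\chi^2_d\ge d+z)\le e^{-z^2/(4d+4z)},\qquad\mathbb P(\chi^2_d\le d-z)\le e^{-z^2/(4d)}.\tag{4}$$
A Brownian bridge of length $a$ from $z>0$ to $z'>0$ stays positive with probability
$$1-e^{-2zz'/a}\le2zz'/a.\tag{5}$$

### A.1 Counting answers

In the next lemma $W$ is the past and $Y$ is the future. The variable $K$ is the block about which the algorithm gives a correct answer, and $\partial$ stands for failure.

**Lemma 1.** *Let $W,Y,Y'$ be independent, with $Y,Y'$ identically distributed. Let $(\mathcal F_k)$ be a filtration of events depending on $W$, let $\sigma$ be a function of $W$, and let $\Sigma$ be a finite set. Let $K(W,Y)$ take finitely many integer values or the value $\partial$.*

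*Suppose that for all $\mathsf s\in\Sigma$, $y$ and $k$ there are events $E_k(\mathsf s,y)\in\mathcal F_k$ and numbers $\rho_k(\mathsf s,y)$ with*
$$\mathbb P(E_k(\mathsf s,y)\mid\mathcal F_{k-3})\le\rho_k(\mathsf s,y),\qquad\sum_k\rho_k(\mathsf s,y)\le\rho<1.$$
*Suppose also that $K=k$ implies $\sigma\in\Sigma$ and $E_k(\sigma,Y)$. If $\mathbb P(K\ne\partial)\ge3\epsilon_1>0$ and $q=\mathbb P(K(W,Y)=K(W,Y')\ne\partial)$, then*
$$\log_2|\Sigma|\ge\frac{\epsilon_1}q\Big(\frac{\epsilon_1}2\log_2\frac1\rho-1\Big).$$

*Proof.* Replace $K$ by $\partial$ outside its most likely residue class modulo 3. Then $\mathbb P(K\ne\partial)\ge\epsilon_1$, and the collision probability is at most $q$.

Draw $r=\lceil\epsilon_1/q\rceil$ independent copies $Y_i$ of $Y$, and let $V$ be the number of distinct integers among the $K(W,Y_i)$. Subtracting colliding pairs from successes gives
$$\mathbb EV\ge r\epsilon_1-\tbinom r2q\ge r\epsilon_1/2.$$

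Fix $d$ of the copies and condition on their values. For a given $\mathsf s$ and distinct $k_1,\dots,k_d$ in the residue class, successive conditioning bounds the probability of $\bigcap_iE_{k_i}(\mathsf s,y_i)$ by $\prod_i\rho_{k_i}(\mathsf s,y_i)$. Summing over $\mathsf s$ and the $k_i$, these copies give $d$ distinct integers with probability at most $|\Sigma|\rho^d$. Hence $\mathbb E\binom Vd\le|\Sigma|\binom rd\rho^d$, and so
$$\mathbb E(1+1/\rho)^V\le|\Sigma|\,2^r.$$
Jensen's inequality gives $\mathbb EV\cdot\log_2(1/\rho)\le\log_2|\Sigma|+r$, and the claim follows. ∎

### A.2 Staying in a moving wedge

**Lemma 2.** *Let $B$ be a standard Brownian bridge in $\mathbb R^p$ on $[0,a]$, and let $u,u'$ be unit vectors at angle $\phi$. For $r,b>0$ and an absolute constant $C$,*
$$\mathbb P\big(r+bs+\min\{\langle u,B_s\rangle,\langle u',B_s\rangle\}\ge0\text{ for all }s\le a\big)\le C\big(r(b+a^{-1/2})\big)^{1+\kappa(\phi)}.$$

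*Proof.* The law of the two projections depends only on $\phi$, so we may take $p=2$. By Slepian's inequality the probability is non-increasing in $\phi$, so we may take $\phi\le\pi/2$. On $[0,a/2]$ the planar bridge has density at most 2 with respect to Brownian motion. It is thus enough to treat a Brownian motion $B$ on that interval.

Put $\alpha=1+\kappa(\phi)=\pi/(\pi-\phi)\in[1,2]$ and $u_0=(u+u')/(1+\cos\phi)$, so that $\|u_0\|\le\sqrt2$. The event says that $X_s=(r+bs)u_0+B_s$ stays in a wedge with apex 0 and opening $\pi/\alpha$. Let $F(t)$ be the probability that it does so until time $t$.

Let $2r^2<t\le b^{-2}$. Without drift, $X$ reaches radius $\sqrt t$ inside the wedge with probability at most $(4/\pi)(\sqrt2r/\sqrt t)^\alpha$. This follows from the conformal map $z\mapsto z^\alpha$ and the harmonic measure of a half-disc. By Girsanov's theorem at the hitting time, the drift multiplies this bound by at most $\exp(2\sqrt2\,b\sqrt t)\le e^3$.

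Given $X_t$, the event $\|X_{4t}\|\le\sqrt t$ has probability at most $\pi t/(6\pi t)=1/6$. Therefore
$$F(4t)\le C(r/\sqrt t)^\alpha+F(t)/6.$$
The function $G(t)=F(t)(\sqrt t/r)^\alpha$ satisfies $G(4t)\le C+\frac23G(t)$ in this range, and $G\le8$ on $(0,8r^2]$. It is therefore bounded on $(0,b^{-2}]$. Take $t=\min(a/2,b^{-2})$. ∎

### A.3 The score of a conditioned bridge

**Lemma 3.** *Let $\ell=\log(j_1/j_0)$ be large. Take an interval with integer ends containing $[-j_1,j_1]$, and cut it at 0 and at most one other integer. Let $B$ consist of independent standard Brownian bridges in $\mathbb R^p$ on the pieces. Let $f>0$ be continuous and linear on each piece, let $u$ be a unit vector, and put $\mathcal C=\{f_s+\langle u,B_s\rangle>0\text{ for all }s\}$.*

*(a) $\Gamma(B)\sim\mathcal N(0,\varsigma^2I_p)$, with $1-C/\ell\le\varsigma^2\le1$.*

*(b) Given $\mathcal C$, the mean of $\Gamma(f)+\langle u,\Gamma(B)\rangle$ lies between $\sqrt{4\ell/\pi}-C$ and $\sqrt{4\ell/\pi}+\Gamma(f)+C$. A deviation from this mean of more than $z$ has conditional probability at most $2e^{-z^2/2}$.*

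*Proof.* (a) In $v\Gamma$, the $i$th increment on either side of 0 has coefficient $\sum_{j=\max(i,j_0)}^{j_1}j^{-3/2}$. This is at most $C\max(i,j_0)^{-1/2}$. For $j_0\le i\le j_1$ it equals $2i^{-1/2}-2j_1^{-1/2}+O(i^{-3/2})$. Hence $v^2=8\ell+O(1)$.

On a piece of length $d$ the coefficients of $\Gamma$ sum to $O(\sqrt{d/\ell})$. Pinning a Brownian motion at the ends of that piece therefore removes variance $O(1/\ell)$.

(b) Given $\mathcal C$, the process $f+\langle u,B\rangle$ is a three-dimensional Bessel bridge on each piece (Revuz and Yor, 1999, Chapters VI and XI). It is the norm of a Brownian bridge in $\mathbb R^3$ whose endpoints have prescribed norms and random directions. Its value at $s$ thus has the law of $\|z+d_sG\|$. Here $G\sim\mathcal N(0,I_3)$, the vector $z$ is independent of $G$ with $\|z\|\le f_s$, and $d_s^2=\operatorname{Var}\langle u,B_s\rangle$. By convexity and symmetry, its mean lies between $\sqrt{8/\pi}\,d_s$ and $\sqrt{8/\pi}\,d_s+f_s$.

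Suppose that $|s|=j$ and that the ends of its piece are at distances $a_1\le j\le a_2$ from 0. Then $d_s^2=(j-a_1)(a_2-j)/(a_2-a_1)$, so
$$1-a_1/j-j/a_2\le d_s/\sqrt j\le1.$$
Summing gives $\Gamma(d)=(2\ell+O(1))/v$, which proves the bounds on the mean.

Since $\mathcal C$ is convex, the conditional density of $\langle u,\Gamma(B)\rangle$ is the $\mathcal N(0,\varsigma^2)$ density times a log-concave function (Prékopa, 1973). Every density of this form has variance at most $\varsigma^2$ (Brascamp and Lieb, 1976), and exponential tilting preserves the form. The cumulant generating function thus has second derivative at most 1, which gives the tail bound. ∎

## B Rounding and Proof of Proposition 1

Clip each coordinate of $x_t$ to $[-n,n]$ and round it to a multiple of $n^{-13}$. A point $(t,S_t)$ then takes $CpL$ bits. Clipping occurs with probability $o(1/n)$. Without clipping, every $\Lambda_{\tau,t}$ and every $\Gamma_\tau$ changes by $O(n^{-10})$.

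For $\tau<\tau'<t$, both $\Lambda_{\tau,t}-\Lambda_{\tau',t}$ and $\Lambda_{\tau,t}-c$ are quadratic in the first coordinate of $x_{\tau+1}$, with leading coefficient at least $1/n$. Each lies in $[-n^{-9},n^{-9}]$ with probability $O(n^{-4})$. With probability $1-O(1/n)$ none of them does, and rounding then changes neither the maximisers nor the alarm time.

The algorithm keeps the vertices of the hull of the rounded points. It obtains them from the previous vertices and $x_t$. By (1), it performs all three tasks with probability $1-O(1/n)$.

We use Theorem 1.2 of Kabluchko et al. (2017). For $t>p$ i.i.d. absolutely continuous observations, it gives the expected number of vertices of the hull of $(0,S_0),\dots,(t,S_t)$ as
$$\frac2{t!}\sum_{l\ge0}\begin{bmatrix}t+1\\p+1-2l\end{bmatrix}\le2\sum_{i=0}^p\frac{(1+L)^i}{i!}\le\frac{CpL^p}{p!}.$$
The first inequality holds because the Stirling number $\begin{bmatrix}t+1\\i+1\end{bmatrix}$ is $t!$ times the $i$th elementary symmetric function of $1,\frac12,\dots,\frac1t$. The second uses $p\le L$. The final bound is trivial for $t\le p$.

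A vertex survives any sufficiently small perturbation. Adding vanishing Gaussian noise and applying Fatou's lemma therefore extends the bound to rounded i.i.d. data. With a change, each vertex of the hull is a vertex for one of the two i.i.d. segments, so the bound at most doubles. ∎

## C The Construction Behind the Lower Bounds

### C.1 A family of hard changes

Take integers $w\ge L$, $m_0\ge4w$ and $D\ge1$ such that $m_1=2^{D-1}m_0\le n/(pL)^4$. For the value and alarm tasks, $p$ is fixed. For the alarm task we assume in this section that
$$900p\lambda^2\le c\le L^2.\tag{6}$$

Let $n_0=\lfloor n/2\rfloor$ and $N=n-n_0$, and let $A$ be a large integer depending only on $\epsilon$. Draw $m$ uniformly from $\{m_0,2m_0,\dots,m_1\}$, the $D$ successive doublings of $m_0$. Draw $U$ independently and uniformly from the unit sphere. Let $\mathbb P$ be the joint law of $(m,U,S)$ when
$$\delta=U/\sqrt m,\qquad\nu=n_0-Am.$$

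We describe the past by $W_s=S_{n_0}-S_{n_0-s}$ and the future by $Z_t=S_{n_0+t}-S_{n_0}$. Thus
$$\Lambda_{n_0-j,\,n_0+t}=\|Z_t+W_j\|^2/(t+j).$$
For location and value, put $T=n$ and $t_0=N$. For the alarm, put $T=\min(T_c,n)$ and $t_0=\lceil cm/4\rceil$. Let $J=n_0-\hat\tau_T$ and $\zeta=Z_{t_0}-t_0\delta$. Let $\mathcal E$ be the event that the following four conditions hold.

- (E1) $\|S_t-S_s\|\le2\lambda$ whenever $|t-s|\le1$.
- (E2) For location and value, $N/(4m)\le\Lambda_n\le4N/m$. For the alarm, $n_0+t_0\le T<n$.
- (E3) $m\le J\le2Am$.
- (E4) $\|W_a\|(\|W_a\|+\|\zeta\|)\le t_0$ for all $a\le2Am$.

**Lemma 4.** $\mathbb P(\mathcal E)\ge1-16/\sqrt{A-1}-o(1)$.

*Proof.* We have $\max_{a\le2Am}\|W_a\|=O_{\mathbb P}(\sqrt{pm})$ and $\|\zeta\|=O_{\mathbb P}(\sqrt{pt_0})$. Since $p^2m/t_0\to0$, condition (E4) holds with probability tending to one. We now work on $\Omega_0$, which implies (E1).

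Put $g_t=\sqrt{(t-\nu)_+/m}$. For $t>\nu$ and $z=(t-\tau)/(t-\nu)$,
$$\Big|\sqrt{\Lambda_{\tau,t}}-g_t\sqrt{\min(z,1/z)}\Big|\le\lambda.$$
Hence $|\sqrt{\Lambda_t}-g_t|\le\lambda$, and this also holds for $t\le\nu$. For location and value, $g_T^2=N/m+A\ge(pL)^4/2$. For the alarm, (6) gives $T\le\nu+\lceil4cm\rceil<n$ and $g_T\ge0.9\sqrt c$. In both cases (E2) follows, and $\theta=\lambda/g_T\le1/(24\sqrt p)$.

At $t=T$ and $\tau=\hat\tau_T$ we get $\min(z,1/z)\ge(1-2\theta)^2$. The vector $\hat\delta$ in (1) equals $\min(1,1/z)\delta+(\xi_T-\xi_\tau)/(T-\tau)$, so
$$\|\hat\delta-\delta\|\le\Big(4\theta+\frac\theta{1-2\theta}\Big)\|\delta\|\le\frac{\|\delta\|}{4\sqrt p}.$$
Apply (1) at $t=\nu$. With $d=|\tau-\nu|$, this gives
$$2|\langle\hat\delta,\xi_\tau-\xi_\nu\rangle|\ge d\min\{\|\hat\delta\|^2,\ \|\delta\|^2-\|\hat\delta-\delta\|^2\}\ge d/(2m).$$

Define the norm $\|y\|_*=|\langle U,y\rangle|+\|y\|/\sqrt p$. It follows that $\|\xi_\tau-\xi_\nu\|_*\ge d/(4\sqrt m)$. Given $(m,U)$, each sequence $\|\xi_{\nu\pm d}-\xi_\nu\|_*/d$ is a reverse submartingale with mean at most $2/\sqrt d$. By Doob's inequality, the probability that either reaches $1/(4\sqrt m)$ at some $d\ge(A-1)m$ is at most $16/\sqrt{A-1}$. Otherwise (E3) holds. ∎

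### C.2 From a correct algorithm to a collision bound

Take an $\epsilon$-correct algorithm, let $M_0=\mathbb E_\infty|\sigma_{n_0}|$, and choose $A$ so that $\mathbb P(\mathcal E)\ge1-\epsilon/2$.

Let $\mathbb P_0$ be defined as $\mathbb P$, but with the change at $n_0$. Under $\mathbb P_0$, the past $W$ is a standard Brownian motion independent of $Y=(m,U,Z)$. The likelihood ratio $d\mathbb P/d\mathbb P_0$ has second moment $e^A$. By Cauchy–Schwarz, the event that $\mathcal E$ holds and the algorithm is correct has $\mathbb P_0$-probability at least $\epsilon_0=e^{-A}\epsilon^2/4$.

Let $\Sigma$ be the set of strings of length at most $2M_0/\epsilon_0$. Put $K=\lfloor J/w\rfloor$ if $\mathcal E$ holds, the algorithm is correct and $\sigma_{n_0}\in\Sigma$. Otherwise put $K=\partial$. By Markov's inequality and averaging, we can fix the seed so that $\mathbb P_0(K\ne\partial)\ge\epsilon_0/2$.

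From now on we work under $\mathbb P_0$. We write $a=kw$ and $I_k=\{a,\dots,a+w-1\}$. By (E3), $K=k$ implies
$$\frac a{2A}\le m\le2a,\qquad\frac{m_0}{2w}\le k\le\frac{2Am_1}w.\tag{7}$$
Only these $k$ are considered below. Let $\mathcal F_k$ be generated by $W$ up to time $(k+2)w$. A state $\mathsf s$ at time $n_0$ and a future $y$ determine the algorithm's answer, from which we build the events of Lemma 1. They are empty unless defined below.

**Location.** Let the answer be $n_0-j$ with $j\in I_k$, and let $u$ be the direction of $Z_N+W_j$. For this $k$ put
$$E_k=\{\langle u,W_{j+i}-W_j\rangle\le i/\sqrt m\ \text{ for }i=1,\dots,w\}.$$
If $K=k$, this event holds, since by (E2)
$$\langle u,W_{j+i}-W_j\rangle\le\|Z_N+W_{j+i}\|-\|Z_N+W_j\|\le\sqrt{\Lambda_n}\big(\sqrt{N+j+i}-\sqrt{N+j}\big)\le i/\sqrt m.$$
A centred Gaussian walk stays negative for $w$ steps with probability $\binom{2w}w4^{-w}\le w^{-1/2}$, by Sparre Andersen's theorem. Adding the drift $-m^{-1/2}$ gives a likelihood ratio with second moment $e^{w/m}\le e$. By Cauchy–Schwarz we may take
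$$\rho=2w^{-1/4}.\tag{8}$$

**Value and alarm.** For the value, let $t=N$ and let $c'$ be the positive part of the answer. For the alarm, let $n_0+t$ be the answer and let $c'=c$. Put $\vartheta=2\lambda+3n^{-\beta}\sqrt{m_1}$ and
$$E_k=\Big\{\Big|\max_{j\in I_k}\big(\|Z_t+W_j\|-\sqrt{c'(t+j)}\big)\Big|\le\vartheta\Big\}.$$
Suppose that $K=k$. For the value, the maximum is zero when $c'=\Lambda_n$. By (E2), the permitted error moves it by at most $3n^{-\beta}\sqrt m$. For the alarm, the maximum is non-negative, and it is at most $2\lambda$ by (E1) and the absence of an alarm one step earlier. So $E_k$ holds in both cases.

Condition on all increments of $W$ outside $[a-w,a]$. The maximum becomes $g(G)$, where $G=W_a-W_{a-w}\sim\mathcal N(0,wI_p)$ and $g(z)=\max_j(\|z+z_j\|-c_j)$ for fixed $z_j,c_j$. From any point, a step of length $3\vartheta\sqrt p$ in one of the $2p$ signed coordinate directions increases $g$ by at least $3\vartheta$. If $|g(z)|\le\vartheta$, this step leaves the convex set $\{g\le\vartheta\}$. On each line parallel to a given step, the points that leave a convex set form an interval no longer than the step. Thus $\mathbb P_0(E_k\mid\mathcal F_{k-3})\le C\vartheta/\sqrt w$, and by (7) we may take
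$$\rho=Cm_1\vartheta\,w^{-3/2}.\tag{9}$$

Let $q$ be the collision probability of $K$. Whenever $\rho\to0$, Lemma 1 with $\epsilon_1=\epsilon_0/12$ gives
$$M_0\ge\frac{\log(1/\rho)}{Cq}.\tag{10}$$
This remains true, with the new value of $q$, if $K$ is replaced by $\partial$ on a further event of probability $o(1)$.

### C.3 The probability of a collision

**Lemma 5.** $q\le Cp^4D^{-1}Q_p\big(m_0/(2w)\big)$.

*Proof.* Fix $k$. Let $r_k=\max_{0\le s\le w}\|W_{a+s}-W_a\|$ and $\Delta_k=W_{2a+w}-W_{a+w}$. Let $\mathcal G_k$ be generated by $\Delta_k$ and the values of $W$ on $[a,a+w]$. For $0\le s\le a$ put
$$B^k_{-s}=W_a-W_{a-s}-\tfrac saW_a,\qquad B^k_s=W_{a+w}-W_{a+w+s}+\tfrac sa\Delta_k.$$
These are two independent standard bridges, independent of $(\mathcal G_k,Y)$.

*A supporting direction that does not depend on the bridges.* For location and value put $t_k=N$. For the alarm, let $t_k$ be the first integer $t\in[t_0,N]$ with $\|Z_t+W_a\|\ge\sqrt{c(t+a)}-r_k$, or $N$ if there is none. Let $u_k$ be the direction of $Z_{t_k}+W_a$. It is determined by $(\mathcal G_k,Y)$.

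Suppose that $K=k$, and for location and value write $c=\Lambda_n$. In all cases $c/t_k\le4/m$, and for all integers $0\le j\le n_0$,
$$\|Z_{t_k}+W_a\|\ge\sqrt{c(t_k+a)}-r_k,\qquad\|Z_{t_k}+W_j\|\le\sqrt{c(t_k+j)}+2\lambda.$$
For the alarm, this holds because $t_k\le T-n_0$, so that there is no alarm at time $n_0+t_k-1$. Subtract the two inequalities and use (E1) between integers. For all real $s\in[0,n_0]$ we get
$$\langle u_k,W_s-W_a\rangle\le r_k+4\lambda+(s-a)_+/\sqrt m.$$
Put $\bar r_k=2r_k+4\lambda+\sqrt w$ and $b_k=(\sqrt{2Aa}+\|W_a\|+\|\Delta_k\|)/a$. Using (7) and $w\le m$, we see that $K=k$ implies
$$\bar r_k+b_k|s|+\langle u_k,B^k_s\rangle\ge0\quad\text{for all }|s|\le a.\tag{11}$$

*The law of this direction.* Let $\mathcal D_k$ be the event that $a/(2A)\le m\le2a$ and $\|W_a\|(\|W_a\|+\|\zeta\|)\le t_0$. It is determined by $(\mathcal G_k,Y)$ and contains $\{K=k\}$. We claim that
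$$\mathbb P_0(\mathcal D_k,\ u_k\in\cdot\mid\mathcal G_k)\le CD^{-1}\,\mathbb P_0(U\in\cdot).\tag{12}$$
At most $C$ of the $D$ values of $m$ are allowed. Given $m$ and $\mathcal G_k$, we have $u_k=\Psi((Z_t+W_a)_{t\ge t_0})$, where $\Psi$ commutes with orthogonal maps.

Adding $W_a$ to this part of the path amounts to translating $\zeta\sim\mathcal N(0,t_0I_p)$, which is independent of $U$ and of the later increments. On $\mathcal D_k$, the density at $\zeta$ is at most $e$ times the density at $\zeta+W_a$. So the law of $u_k$ restricted to $\mathcal D_k$ is at most $e$ times the law of $\Psi((Z_t)_{t\ge t_0})$. The latter is uniform, because the law of $Z$ is orthogonally invariant. This proves (12).

*Two futures.* Let $K'$ and $u_k'$ correspond to $Y'$, and let $\phi$ be the angle between $u_k$ and $u'_k$. Put
$$H_k=(\bar r_k/\sqrt w)(b_k\sqrt a+1)\ge1.$$
This is $\mathcal G_k$-measurable. Since $w\ge L$, both factors have $L^8$-norm at most $C\sqrt p$, so $\mathbb E_0H_k^4\le Cp^4$.

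Condition on $(\mathcal G_k,Y,Y')$ and apply Lemma 2 to each bridge. The probability that (11) holds for both directions is at most
$$C(H_kk^{-1/2})^{2+2\kappa(\phi)}\le CH_k^4\,k^{-1-\kappa(\phi)}.\tag{13}$$
Integrating with (12) for each future gives
$$\mathbb P_0(K=K'=k)\le Cp^4D^{-2}k^{-1}Q_p(k).$$
The function $Q_p$ is non-increasing, and $\sum k^{-1}\le CD$ over the range (7). ∎

## D Proofs of the Results in Section 3

### D.1 Proof of Theorem 2

For the alarm task we first arrange (6). Truncating the algorithm at $n'=\lfloor n^{\gamma_0}\rfloor$ gives an $\epsilon$-correct algorithm for horizon $n'$ with the same threshold. For a small constant $\gamma_0$ depending on $p$ and $\beta$, condition (6) holds at that horizon. Since $\log n'\asymp\log n$, we may assume (6).

Let $\gamma=\min(\beta,1/4)/4$ and take
$$w=\lceil n^{1/2}\rceil,\qquad m_0=\lceil n^{1/2+\gamma}\rceil,\qquad D=\lceil\gamma\log_2n\rceil.$$
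Then $m_1\le2n^{1/2+2\gamma}$. The bound (9) is at most $Cn^{2\gamma}(\lambda n^{-1/4}+n^{\gamma-\beta})\le Cn^{-\gamma}$, and (8) is also at most $Cn^{-\gamma}$. Lemma 5 and the first bound in (2), proved below, give $q\le CL^{-p}$. By (10), $M_0\ge L^{p+1}/C$. Proposition 1 gives the matching upper bound. ∎

### D.2 Proof of Corollary 1

Let $n'=\lfloor n^{1/30}\rfloor$. Give the algorithm $n-n'$ standard Gaussian vectors, treated as part of its seed. Follow them by a stream from the family of D.1 with horizon $n'$. We index times along the full stream.

Uniformly over $\tau\ge n-n'$, we have $S_\tau/\tau=O_{\mathbb P}(n^{-1/2})$ and hence $\Lambda'_\tau-\Lambda_{\tau,n}=o_{\mathbb P}((n')^{-9})$. By the gap estimate in Section B, the two statistics have the same maximiser on this range with probability tending to one.

Put $g=\|\delta\|\sqrt{n-\nu}$. Then $g\gg\sqrt L$ and $(n-\nu)/n'\to1/2$. Uniformly over $\tau<n-n'$, we have $\sqrt{\Lambda'_\tau}\le0.8g+O_{\mathbb P}(\sqrt L)$, whereas $\sqrt{\Lambda'_\nu}=(1+o_{\mathbb P}(1))g$.

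The algorithm thus solves the location task on the hard family with probability at least $\epsilon-o(1)$. Section C uses no other form of correctness. ∎

### D.3 Proof of Theorem 3

Take $w=\lceil L\rceil$, $D=1$ and $m_0=\lfloor n/(pL)^4\rfloor$. Then $\rho\to0$ by (8). Since $\kappa\le1$, we have $Q_p(k)\le(n/k)Q_p(n)$ for $k\le n$. Lemma 5 gives $q\le Cp^8L^5Q_p(n)$, and (10) gives the first claim.

We turn to (2). The first bound is trivial for $p=1$. For $p\ge2$ the density of $\phi$ is proportional to $\sin^{p-2}\phi$ and is at most $\sqrt p\,\phi^{p-2}$. Since $\kappa(\phi)\ge\phi/\pi$, integration gives $Q_p(k)\le\sqrt p\,(p-2)!\,(\pi/\log k)^{p-1}$.

The moments of $\cos\phi$ are dominated by those of $\mathcal N(0,1/p)$, so
$$\mathbb Ee^{z\cos\phi}\le e^{z^2/(2p)}.\tag{14}$$
Thus $\mathbb P(\phi\le\pi/3)\le e^{-p/8}$, and $\kappa(\pi/3)=1/2$ gives the second bound.

Finally, the convex function $\phi/(\pi-\phi)$ lies above its tangent at $\pi/2$. Hence
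$$\kappa(\phi)\ge1-\tfrac4\pi\arcsin\big((\cos\phi)_+\big)\ge1-2(\cos\phi)_+.\tag{15}$$
Together with (14), this gives the third bound. ∎

## E Proofs of the Results in Section 4

In this section $R=L^3$.

### E.1 Proof of Theorem 4

*Memory.* If $h\le\tau\le n-h$ and $|\tau-\nu|\ge h$, the mean cancels in $\Gamma_\tau$, which is therefore standard Gaussian. Allowing for rounding, such a point is stored with probability at most $\mathbb P(\chi^2_p\ge p+(1-3\eta)\mu)+o(1/n)$. The buffer and the remaining times account for $O(h)$ points. Each point takes $CpL$ bits, and (4) gives the stated bound.

*Correctness.* Only $h\le\tau\le n-h$ can be lost. For such $\tau$ let $\hat\delta=(S_n-S_\tau)/(n-\tau)$, let $u$ be its direction, and put
$$X_s=\langle u,S_{\tau+s}-S_\tau\rangle-s\|\hat\delta\|/2,\qquad\mathcal C_\tau=\{R+X_s>0\text{ for all }s\in[-\tau,n-\tau]\}.$$
If $\hat\tau_n=\tau$, then $X\ge0$ at integers by (1). On $\Omega_0$ it follows that $X\ge-3\lambda>-R$ everywhere, so $\mathcal C_\tau$ holds.

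We first show that few of these events occur. Let $d=\min(\tau,n-\tau,|\tau-\nu|)$ and suppose that $d\ge1$. Condition on $S_{\tau-d},S_\tau,S_{\tau+d},S_n$. By (5), the conditional probability of $\mathcal C_\tau$ is at most
$$\frac{4R^2}{d^2}(R+X_d)_+(R+X_{-d})_+\le\frac{R^2}{d^2}\big(2R+\|S_{\tau+d}+S_{\tau-d}-2S_\tau\|\big)^2.$$
The vector on the right is $\mathcal N(0,2dI_p)$, and $p\le R^2$. Hence $\mathbb P(\mathcal C_\tau)\le12R^4/d$, and
$$\sum_\tau\mathbb P(\mathcal C_\tau)\le CR^4L.\tag{16}$$

Now condition instead on $S_\nu,S_\tau,S_n$. The path is its linear interpolation plus at most three independent standard bridges $B$, and $u$ is fixed. Write $R+X=f+\langle u,B\rangle$. We may assume $f>0$, since otherwise $\mathcal C_\tau$ cannot occur. The functional $\Gamma$ vanishes on $s\mapsto s$, so
$$\langle u,\Gamma_\tau\rangle=\Gamma(f)+\langle u,\Gamma(B)\rangle-\Gamma(R).$$
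Here $\Gamma(R)=O(1)$ because $j_0\ge R^2$, and $4\ell/\pi=(1-\eta-o(1))\mu$. By Lemma 3(b), given $\mathcal C_\tau$, we have $\langle u,\Gamma_\tau\rangle^2\ge(1-5\eta/4)\mu$ except with probability $2e^{-L/C}$.

The component of $\Gamma_\tau$ orthogonal to $u$ is conditionally Gaussian and independent of $\mathcal C_\tau$. Its squared norm is $\varsigma^2$ times a noncentral $\chi^2_{p-1}$ variable, which stochastically dominates a central one. By Lemma 3(a), $p(1-\varsigma^2)=O(p/L)=o(\mu)$. By (4), this squared norm is at least $p-\eta\mu/4$ except with probability $e^{-L^2/(Cp)}$.

Outside these two exceptions, $\|\Gamma_\tau\|^2\ge p+(1-3\eta/2)\mu$, and $\tau$ is stored even after rounding. By (16), the probability of losing $\hat\tau_n$ is at most
$$CL^{13}\big(e^{-L/C}+e^{-L^2/(Cp)}\big)+o(1).$$
This tends to zero because $L^2/p\gg\log L$. By Section B, rounding does not change the final maximiser, except with probability $o(1)$. ∎

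### E.2 Proof of Theorem 5

The lower bounds in parts 1, 2 and 4 follow from Theorem 3 and the three bounds in (2), in that order. The corresponding upper bounds follow from Proposition 1, from Theorem 4, and from storing the rounded stream.

In part 3, every factor $(pL)^C$ is $e^{o(L^2/p)}$, and $\mu^2/(4p)=4L^2/(\pi^2p)$. The upper bound follows from Theorem 4 by letting $\eta\to0$. For the lower bound, we keep the parameters of D.3, fix $\eta\in(0,1/100)$, and truncate the collision count in Lemma 5.

*Removing atypical blocks.* Define $\Gamma^k=\Gamma(B^k)$ by (3), with $j_0=\lceil R^2\rceil$ and $j_1=\lfloor a/R^2\rfloor$. Then $\ell=L-O(\log L)$. Call block $k$ *typical* if
$$\langle u_k,\Gamma^k\rangle\ge\sqrt{(1-\eta)\mu}\qquad\text{and}\qquad\|\Gamma^k\|^2\le p+(1+\eta)\mu.$$

On $\Omega_0$ we have $\bar r_k<R$ and $b_k\le R/\sqrt a$. There, by (11), $K=k$ implies the event $\mathcal C$ of Lemma 3 with $B=B^k$, $u=u_k$ and $f_s=R(1+|s|/\sqrt a)$. We have $\Gamma(f)=O(1)$. By (5), $\mathbb P_0(\mathcal C\mid\mathcal G_k,Y)\le16R^4/a$, and these bounds sum over $k$ to at most $CR^4$.

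Condition on $\mathcal G_k$, $Y$ and $\mathcal C$. By Lemma 3(b), $\langle u_k,\Gamma^k\rangle$ lies between $\sqrt{(1-\eta)\mu}$ and $\sqrt{(1+\eta/2)\mu}$ except with probability $2e^{-L/C}$. By (4), the orthogonal component has squared norm at most $p+\eta\mu/2$ except with probability $e^{-L^2/(Cp)}$.

The probability that $K$ is an atypical block is therefore at most $CR^4e^{-L^2/(Cp)}+o(1)=o(1)$. We set $K=\partial$ on that event, and (10) still holds.

*Collisions between typical blocks.* Suppose that $K=K'=k$ and $\cos\phi\le\eta$. The projection of $\Gamma^k$ on the direction of $u_k+u_k'$ has square at least
$$\frac{2(1-\eta)\mu}{1+\eta}\ge(2-4\eta)\mu.$$
The component orthogonal to both $u_k$ and $u_k'$ must then have squared norm at most $p-(1-5\eta)\mu$.

Given $(\mathcal G_k,Y,Y')$, this squared norm has the law of $\varsigma^2\chi^2_{p-2}$. It is independent of the two events (11), which involve only the plane of $u_k$ and $u_k'$. Since $p(1-\varsigma^2)=o(\mu)$, inequality (4) allows us to multiply (13) by $\exp\{-(1-6\eta)^2\mu^2/(4p)\}$ when $\cos\phi\le\eta$. Integrating and summing as before,
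$$q\le(pL)^C\Big(e^{-(1-6\eta)^2\mu^2/(4p)}\ \mathbb E\big[n^{-\kappa(\phi)}\mathbf 1_{\cos\phi\le\eta}\big]+\mathbb P(\cos\phi>\eta)\Big),$$
where $\phi$ is now the angle between two independent uniform directions.

By (14), the last probability is at most $e^{-p\eta^2/2}\le1/n$. For $0\le z\le\eta$ we have $\arcsin z\le(1+\eta)z$. By (15) and (14), the expectation is thus at most
$$\frac1n\Big(1+\mathbb Ee^{(1+\eta)\mu\cos\phi}\Big)\le\frac2n\,e^{(1+\eta)^2\mu^2/(2p)}.$$
It follows that
$$\log(nq)\le\Big(\frac{(1+\eta)^2}2-\frac{(1-6\eta)^2}4+o(1)\Big)\frac{\mu^2}p.$$
Apply (10) and let $\eta\to0$. This gives $\log M(n,p)\ge L-(4/\pi^2+o(1))L^2/p$, as required. ∎
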